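# Task Generalization Without Chain of Thought: Can Final Answers to $\tilde O(DT)$ Tasks Generalize to $D^T$ Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees every intermediate step can generalize from $\tilde O(D)$ training tasks to all $D^T$ compositions of $T$ steps with $D$ choices each. How many tasks are needed when it sees only final answers? For every library of invertible subtasks from a hypothesis class $\Xi$, we show that $O(DT\log\log|\Xi|)$ random tasks suffice, with prompts of length $O(T\log D)$. This improves exponentially on the dependence on $\Xi$ in general meta-learning bounds. For arbitrary deterministic subtasks on $N$ states, we show that $DC\log N$ tasks are necessary in the worst case, where $C$ measures how much a hidden state reveals about earlier choices. They are also sufficient, up to a factor $T^{O(1/\delta)}(\log|\Xi|)^\delta$ for any $\delta\in(0,1)$. Finally, some dependence on $\Xi$ is unavoidable: a guarantee valid for all classes of invertible subtasks takes $\tilde\Theta(D^{T/2})$ tasks.

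## 1 Introduction

Language models can solve a new combination of familiar skills from a short prompt. Abedsoltan et al. (2025) model this ability with AutoRegressive Compositional (ARC) classes, in which a task chooses one of $D$ subtasks at each of $T$ steps. Under an identifiability assumption, they prove that $D\ln(100DT)$ random tasks suffice, however large the finite hypothesis class is.

Their learner needs the chain of thought (CoT), which displays the input and output of each subtask. Without CoT, they treat the family as a single step with $D^T$ choices, and suggest in the case of sparse parity that a comparable number of training tasks is then required. Their experiments point the same way, but they prove no bound for this setting.

The difficulty is that hidden subtasks cannot be examined separately. For large $T$, the tasks in a small random training set differ from each other in many steps, so no comparison isolates one subtask. Fitting all subtasks together gives a number of tasks linear in $\log|\Xi|$. For unrestricted operations on $w$-bit strings, this is exponential in $w$. We therefore ask:

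*How many tasks does a learner need in order to generalize across an ARC class if it never sees an intermediate step?*

Our main contributions are:

- **Invertible subtasks.** $O(DT\log\log|\Xi|)$ tasks suffice for every library. For arbitrary bijections of $w$-bit strings, $8DTw$ tasks suffice (Theorem 3.3).
- **Arbitrary deterministic subtasks.** We bound the number of tasks by an overlap coefficient of the hidden states. The bound applies even when each answer is a single bit (Theorem 3.4).
- **A reduction from designed to random tasks.** Both results follow from one lemma: random tasks can replace a carefully designed curriculum that the learner never sees (Lemma A.3).
- **Lower bounds.** The product $DC\log N$, the factor $DT$, and the doubly logarithmic dependence on $\Xi$ are each necessary. For guarantees independent of $\Xi$, removing CoT raises the number of tasks from $\tilde O(D)$ to $\tilde\Theta(D^{T/2})$ in the invertible case (Section 4).

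These results are statistical. Our learners are not computationally efficient, and we make no claim about gradient training.

## 2 Related Works

### 2.1 Composition and Hidden Steps

Ramesh et al. (2024) and Pruthi et al. (2026) find empirically that step-by-step supervision reduces the number of training compositions a Transformer needs. Schug et al. (2024) identify linearly combined modules from few tasks. Chang et al. (2025) give a tight bound for two-hop learning by substitution of equivalent fragments. Joshi et al. (2025) compare CoT and end-to-end learning of one generator. Rajaraman et al. (2026) learn semiautomata using queries to intermediate states, or a reference model and a verifier. We count distinct tasks, allow worst-case libraries of any depth, and use neither task descriptions nor queries.

### 2.2 Learning From Multiple Tasks

General meta-learning bounds depend on the capacity of the shared class (Baxter, 2000; Aliakbarpour et al., 2024). At a fixed prompt length, they are linear in $\log|\Xi|$ in our setting.

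Each round of our learner uses standard tools: progressive mixtures (Yang and Barron, 1999), Gibbs posteriors (Catoni, 2007), and exponential weights across tasks (Alquier et al., 2017). Our curricula resemble the compression schemes of Ashtiani et al. (2018), but need not occur in the sample. The new step is to encode the curriculum with the previous round's prior and to iterate. Our general decoder adapts Angluin's (1987) description of states by prefixes and suffixes, and our overlap coefficient is a relative of coverability (Xie et al., 2023). A double logarithm also appears in the generation of finite groups by uniform elements (Lubotzky, 2002).

The closest precursor of our $D^{T/2}$ bound is due to Hoza et al. (2021). They show that a random set of words needs size $D^{\Omega(T)}$ to fool permutation branching programs of unbounded width. The exponent $1/2$ parallels the threshold for random groups (Gromov, 1993). Our proof uses the ordering by multiplicity from that theory (Ollivier, 2004) and an intermediate-size witness as in Aizenman and Lebowitz (1988). The masking table in Theorem 4.1(a) was suggested by catalytic branching programs (Potechin, 2017).

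## 3 Theoretical Framework for Task Generalization Without CoT

### 3.1 Preliminaries and Notations

Fix $D,T\ge2$, and let $\Theta=[D]^T$ and $M=D^T$. Let $\mathcal S$ be a set of $N\ge2$ states with a known input distribution $P_x$. For maps $g,h:\mathcal S\to\mathcal S$, put
$$d(g,h)=\Pr_{x\sim P_x}[g(x)\ne h(x)].$$
Products of maps are read from left to right, so $gh$ applies $g$ first.

The learner knows a class $\Xi$ of at least two maps $\mathcal S\to\mathcal S$. We write $L=\max\{2,\ \ln|\Xi|/\ln D\}$.

### 3.2 Compositional Structure With Hidden Steps

**Definition 3.1.** A *library* is a collection of subtasks $\varphi_{t,c}\in\Xi$, for $t\in[T]$ and $c\in[D]$. The task $\theta\in\Theta$ computes
$$y_0=x,\qquad y_t=\varphi_{t,\theta_t}(y_{t-1}),\qquad f_\theta(x)=y_T .$$
The instance is *invertible* if $\Xi$ consists of bijections and $P_x$ is uniform.

A state may store the input and earlier outputs, so every deterministic ARC class has this form. For a prefix $a\in[D]^t$, let $\varphi_a$ be the composition of its $t$ steps. For a suffix $b\in[D]^{T-t}$, let $\psi_b$ be the composition of the remaining steps. Thus $f_{ab}=\varphi_a\psi_b$. Let $P_a$ be the law of $\varphi_a(x)$.

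**Definition 3.2.** A library has *overlap coefficient at most $C$* if, for each $1\le t<T$, some distribution $\pi_t$ on $\mathcal S$ satisfies
$$\mathbb E_{a\sim\mathrm{Unif}([D]^t)}\sum_y \frac{P_a(y)^2}{\pi_t(y)}\le C .$$

Two cases illustrate the definition.

- If $P_x$ is uniform and each $\varphi_a$ with $|a|<T$ is at most $C$-to-one, take $\pi_t$ uniform. In particular, bijective hidden steps give $C=1$, whatever the last step does.
- If the state consists of the unchanged input and a working value in $\mathcal Y$, then $C\le|\mathcal Y|$. This covers the parity, arithmetic and translation families of Abedsoltan et al.

### 3.3 Task Generalization

**Training Phase.** We draw $n_\theta$ independent uniform tasks. For each, the learner receives $n_x$ independent pairs $(x,f_\theta(x))$. It sees neither $\theta$ nor $y_1,\dots,y_{T-1}$.

**Inference Phase.** We draw a fresh uniform task $\tilde\theta$. The learner receives a prompt of $\ell$ independent pairs from it and returns a map $\hat g$. Its *error* is $\mathbb E\,d(\hat g,f_{\tilde\theta})$.

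Selecting among $M$ known tasks takes a prompt of length $O(T\ln D/\varepsilon)$ for error $\varepsilon$. We aim for the same length with an unknown library.

### 3.4 Main Results: Exponential Task Generalization From Final Answers

**Theorem 3.3 (Invertible subtasks).** *For every invertible instance and $\varepsilon\in(0,1)$, one learner has error at most $\varepsilon$ on every library when*
$$n_\theta=4DT\lceil\log_2L\rceil,\qquad \ell\ge\frac{12T\ln D}{\varepsilon},\qquad n_x\ge\frac{32T\,L^{\log_2(2T)}\ln|\Xi|}{\varepsilon}.$$
*The same holds with $n_\theta=4DT^2\lceil\log_{2T}L\rceil$ and the polynomial sample size $n_x\ge32TL\ln|\Xi|/\varepsilon$.*

**Theorem 3.4 (Arbitrary subtasks).** *Let $\Gamma=\exp\sqrt{\ln(8T)\ln L}$. For every instance, $C\ge1$ and $\varepsilon\in(0,1)$, one learner has error at most $\varepsilon$ on every library with overlap coefficient at most $C$ when*
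$$n_\theta=O\!\left(DC\ln N\cdot\frac{T^4\Gamma^5}{\varepsilon^3}\right),\qquad \ell\ge\frac{12T\ln D}{\varepsilon},\qquad n_x\ge\frac{64\,\Gamma T\ln|\Xi|}{\varepsilon}.$$

By the AM–GM inequality, $\Gamma^5\le L^\delta(8T)^{25/(4\delta)}$ for every $\delta>0$.

We outline the learner in the invertible case. It maintains a prior $q$ on tasks. The prompt length it needs is proportional to the average code length $\Lambda(q)=\mathbb E_\theta\ln(1/q(f_\theta))$, which is initially at most $T\ln|\Xi|$. The identity
$$f_{ab}=f_{ab'}\,f_{a'b'}^{-1}\,f_{a'b}\tag{1}$$
shows that a base task and its single-step variations determine the whole family. These form a curriculum of $m=O(DT)$ tasks.

A small random training set will not contain this curriculum, so the learner guesses it by drawing $m$ tasks from $q$. Because the base task can be taken uniformly at random, a correct guess has average code length $m\Lambda(q)$. Bayesian averaging spreads that cost over $2m$ fresh tasks and produces a prior $q'$ with
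$$\mathbb E\,\Lambda(q')\le\tfrac12\Lambda(q)+\ln M .$$
After $\lceil\log_2L\rceil$ rounds, the expected code length is at most $3\ln M$. Appendix A proves a version of this argument that tolerates estimation error.

**Remark 3.5 (Stochastic subtasks).** Suppose instead that $\Xi$ is a finite set of nonsingular Markov kernels and $P_x$ has full support. Take $n_\theta=4DT\lceil\log_2L\rceil$ and $n_x$ sufficiently large. Then $\ell=O(T\ln D/\varepsilon^2)$ suffices to recover the new task's law of $(x,y_T)$ within total variation $\varepsilon$, with probability at least $0.98$. See Appendix A.4.

### 3.5 Examples: Sparse Parity and Arbitrary Bijections

For parities of $k$ out of $d$ bits, use states $(x,y)$ and subtasks $(x,y)\mapsto(x,y\oplus x_c)$. XORing a random bit into both $y_0$ and $y_T$ makes the input uniform. Suppose the learner knows only that each step adds *some* Boolean function of $x$. Then $|\Xi|=2^{2^d}$ and $L\le2^d$, so $4kd^2$ tasks suffice without CoT, given enough samples per task. The suggested growth $d^k$ is therefore not a statistical requirement.

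Parity subtasks commute, but the theorem does not use this. For the class of all bijections of $\{0,1\}^w$ we have $L\le w2^w$.

**Corollary 3.6.** *With uniform inputs and sufficiently large $n_x$, every library of bijections of $\{0,1\}^w$ is learnable to error $\varepsilon$ from the final answers of $8DTw$ random tasks, with $\ell=\lceil12T\ln D/\varepsilon\rceil$.*

## 4 Limits of Task Generalization Without CoT

The following bounds hold even if the learner is told every task's index $\theta$ and the value of every training task on the entire support of $P_x$. "Error at least $\beta$" means that every learner has that error on some library.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that the following hold for all $D,T\ge2$ and $\ell\ge1$.*

*(a) Let $C=D^i$ and $J=D^j$, where $i,j\ge0$ are integers with $i+j+2\le T$. There is an instance with $\ln N=O(J+\ln(\ell C))$ and $\ln|\Xi|=O(\ell CJ+\ln(DT))$ on which $n_\theta\le DCJ/2$ forces error at least $0.48$. The libraries used have overlap coefficient at most $C$.*

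*(b) There is an invertible instance with $\ln|\Xi|=O(\ell)$ on which $n_\theta\le T(D-1)/2$ forces error at least $0.4$.*

*(c) For every $1\le n\le c_0\sqrt M/\ln^9M$, there is an invertible instance with*
$$\ln\ln|\Xi|\le nT\ln D+\ln(500\ell)$$
*on which $n_\theta=n$ forces error at least $0.97$.*

When $J\ge\ln(\ell C)$, part (a) gives the lower bound $\Omega(DC\ln N)$. Part (c) shows that the number of tasks must grow linearly in $\ln\ln|\Xi|$, with slope at least $1/(T\ln D)$, until it nears $\sqrt M$. At that point the growth stops.

**Theorem 4.2.** *For every invertible instance, $n_\theta=O(\sqrt M\ln M)$ and $\ell=O(\ln^2M)$ suffice for error at most $0.02$ as $n_x\to\infty$.*

The libraries in Theorem 4.1(c) satisfy the identifiability assumption of Abedsoltan et al. with margin $1$, so $D\ln(100DT)$ tasks suffice for them with CoT. Hence, for invertible subtasks and guarantees that do not depend on $\Xi$, **the number of tasks is $\tilde O(D)$ with CoT and $\tilde\Theta(D^{T/2})$ without it.** Here $\tilde\Theta$ hides powers of $\ln M$. The proofs are in Appendix B.

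## 5 Conclusions

Exponential task generalization does not require intermediate supervision. For invertible subtasks, final answers to $O(DT\log\log|\Xi|)$ tasks suffice. For general subtasks, the leading terms are the number of choices, the overlap coefficient and the state length. What CoT provides statistically is independence from the hypothesis class, which otherwise costs about $D^{T/2}$ tasks.

Two quantitative gaps remain. We do not know whether $DT$ and $\log\log|\Xi|$ must multiply in Theorem 3.3. We also do not know whether $\Gamma$ can be replaced by a power of $\log L$ in Theorem 3.4. This matters for unrestricted classes, where $\Gamma$ is much larger than $\ln N$.

## References

- Abedsoltan, Zhang, Wen, Lin, Zhang, Belkin. Task generalization with autoregressive compositional structure. ICML, 2025.
- Aizenman, Lebowitz. Metastability effects in bootstrap percolation. J. Phys. A, 1988.
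- Aliakbarpour et al. Metalearning with very few samples per task. COLT, 2024.
- Alquier, Mai, Pontil. Regret bounds for lifelong learning. AISTATS, 2017.
- Angluin. Learning regular sets from queries and counterexamples. Inf. Comput., 1987.
- Ashtiani et al. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. NeurIPS, 2018.
- Baxter. A model of inductive bias learning. JAIR, 2000.
- Catoni. *PAC-Bayesian Supervised Classification.* IMS, 2007.
- Chang et al. Characterizing pattern matching and its limits on compositional task structures. arXiv:2505.20278, 2025.
- Devroye, Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
- Gromov. *Asymptotic Invariants of Infinite Groups.* Cambridge, 1993.
- Hoza, Pyne, Vadhan. Pseudorandom generators for unbounded-width permutation branching programs. ITCS, 2021.
- Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.
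- Lubotzky. The expected number of random elements to generate a finite group. J. Algebra, 2002.
- Ollivier. Sharp phase transition theorems for hyperbolicity of random groups. GAFA, 2004.
- Potechin. A note on amortized branching program complexity. CCC, 2017.
- Pruthi, Yuan, D'Amour, Jensen. Evaluating compositional generalization in Transformers. arXiv:2611.13498, 2026.
- Rajaraman et al. Learning to reason with curriculum II. arXiv:2606.27721, 2026.
- Ramesh et al. Compositional capabilities of autoregressive Transformers. ICML, 2024.
- Schug et al. Discovering modular solutions that generalize compositionally. ICLR, 2024.
- Xie et al. The role of coverage in online reinforcement learning. ICLR, 2023.
- Yang, Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.

## A Proofs in Section 3

**Notations.** Let $\mathcal G$ be the set of all maps of $\mathcal S$, or of all bijections in the invertible case. For a finitely supported prior $q$ on $\mathcal G$ and $\gamma>0$, define
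$$\Phi_\gamma(q,f)=-\ln\mathbb E_{g\sim q}\,e^{-\gamma d(g,f)},\qquad \Phi_\gamma(q)=\mathbb E_\theta\,\Phi_\gamma(q,f_\theta).$$
The function $\Phi_\gamma(q,f)$ is convex in $q$ and $\gamma$-Lipschitz in $f$. For any fixed distribution of $z$, the functional $v\mapsto-\ln\mathbb E_z e^{-v(z)}$ is increasing and concave.

Let $q_0$ be uniform on the products of $T$ members of $\Xi$. Then $\Phi_\gamma(q_0,f_\theta)\le T\ln|\Xi|\le L\ln M$ for all $\gamma$ and $\theta$.

### A.1 From Designed Tasks to Random Tasks

**Lemma A.1.** *Given $\ell$ independent demonstrations of $f$, let $X(g)$ count the mistakes of $g$. Draw $\hat g$ with probability proportional to $q(g)e^{-X(g)}$. Then $\mathbb E\,d(\hat g,f)\le2\Phi_\ell(q,f)/\ell$.*

*Proof.* For $X\sim\mathrm{Bin}(\ell,p)$,
$$\mathbb E\,e^{-X}=(1-(1-e^{-1})p)^\ell\le e^{-\ell p/2}.\tag{2}$$
For fixed demonstrations, Jensen's inequality gives
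$$\tfrac\ell2\,\mathbb E_{\hat g}\,d(\hat g,f)\le\ln\mathbb E_{g\sim q}e^{\ell d(g,f)/2-X(g)}-\ln\mathbb E_{g\sim q}e^{-X(g)}.$$
Average over the demonstrations. The first term has expectation at most $0$, by Jensen and (2). The second has expectation at most $\Phi_\ell(q,f)$, by concavity. ∎

Applying the lemma with $q_0$ turns each training task into an estimate $\hat f$ with
$$\mathbb E\,d(\hat f,f_\theta)\le\alpha:=2T\ln|\Xi|/n_x .$$

**Definition A.2.** An *$(m,A,\eta)$-curriculum* for a set of libraries has two parts:

- a random tuple $Q\in\Theta^m$, of which a uniformly chosen entry is uniform on $\Theta$;
- a randomized decoder, depending on neither $Q$ nor the library, that maps $z\in\mathcal G^m$ to a family $(g^z_\theta)_{\theta\in\Theta}$ in $\mathcal G$.

For each library in the set, there must be a function $\xi$ with $\mathbb E\,\xi(Q)\le\eta$ such that, for all $z$ and $Q$,
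$$e(z):=\mathbb E_{\theta,\mathrm{decoder}}\,d(g^z_\theta,f_\theta)\le\frac Am\sum_{j=1}^m d(z_j,f_{Q_j})+\xi(Q).\tag{3}$$

**Lemma A.3.** *Suppose an $(m,A,\eta)$-curriculum exists with $A\ge2$. Let $K\ge2$ and $R\ge1$ be integers with $K^R\ge L$, and let $\gamma>0$. From independent estimates of $RKm$ independent uniform tasks, each with expected error at most $\alpha$, one can compute a prior $q_R$ with*
$$\mathbb E\,\Phi_\gamma(q_R)\le3\ln M+2\gamma A^{R-1}(\eta+2\alpha).$$

*Proof.* **Step 1: One round.** A round takes a prior $q$, a parameter $\beta>0$, and $B=Km$ fresh estimates $\hat f_1,\dots,\hat f_B$. Let $\rho_z$ be the law of $g^z_\theta$ for uniform $\theta$. Define
$$W_1(z)=\prod_jq(z_j),\qquad W_{i+1}(z)=W_i(z)\,e^{-\Phi_\beta(\rho_z,\hat f_i)},\qquad Z_i=\sum_zW_i(z).$$
Put $p_i=\sum_zW_i(z)\rho_z/Z_i$. The round returns $q'=\frac1B\sum_{i\le B}p_i$.

Since $Z_1=1$ and $Z_{i+1}/Z_i=e^{-\Phi_\beta(p_i,\hat f_i)}$, telescoping gives
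$$\sum_{i=1}^B\Phi_\beta(p_i,\hat f_i)=-\ln\mathbb E_{z\sim q^{\otimes m}}\exp\Big(-\sum_{i=1}^B\Phi_\beta(\rho_z,\hat f_i)\Big).\tag{4}$$

**Step 2: Contraction.** Take expectations over the fresh data. The prior $p_i$ is independent of the $i$-th task. By the Lipschitz property and convexity, the left side of (4) has expectation at least $B(\mathbb E\,\Phi_\beta(q')-\beta\alpha)$.

For the right side, keep only the component of $\rho_z$ with the true index $\theta$, which has weight $1/M$. Jensen's inequality then yields
$$\mathbb E\,\Phi_\beta(\rho_z,\hat f_i)\le\ln M+\beta e(z)+\beta\alpha .$$
By concavity, the right side of (4) has expectation at most
$$B(\ln M+\beta\alpha)-\ln\mathbb E_{z\sim q^{\otimes m}}e^{-B\beta e(z)}.$$
Fix any $Q$ and insert (3). The coordinates of $z$ are independent, so
$$-\ln\mathbb E_z\,e^{-B\beta e(z)}\le B\beta\,\xi(Q)+\sum_{j=1}^m\Phi_{\beta KA}(q,f_{Q_j}).$$
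Averaging over $Q$ bounds this by $B\beta\eta+m\,\Phi_{\beta KA}(q)$. Dividing by $B$, we obtain
$$\mathbb E\,\Phi_\beta(q')\le\ln M+\beta(\eta+2\alpha)+\frac1K\,\Phi_{\beta KA}(q).\tag{5}$$

**Step 3: Iteration.** Start from $q_0$ and use $\beta=\gamma(KA)^{R-r}$ in round $r=1,\dots,R$. By (5),
$$\mathbb E\,\Phi_\gamma(q_R)\le\frac{L\ln M}{K^R}+\sum_{j=0}^{R-1}\Big(\frac{\ln M}{K^j}+\gamma A^j(\eta+2\alpha)\Big).$$
The claim follows from $K^R\ge L$ and $K,A\ge2$. ∎

Take $\gamma=\ell$ and apply Lemma A.1 with $q_R$ at inference. With $n_\theta=RKm$, this gives
$$\text{error}\le\frac{6T\ln D}{\ell}+4A^{R-1}\Big(\eta+\frac{4T\ln|\Xi|}{n_x}\Big).\tag{6}$$

### A.2 Proof of Theorem 3.3

Draw $\theta^\circ$ uniformly. For each $(t,c)$, put two entries in $Q$: the task obtained from $\theta^\circ$ by setting its $t$-th letter to $c$, and a copy of $\theta^\circ$. Then $m=2DT$, and a uniformly chosen entry is uniform. Call the corresponding decoder inputs $z_{t,c}$ and $z'_{t,c}$, and set
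$$g^z_\theta=z_{1,\theta_1}\prod_{t=2}^T(z'_{t,\theta_t})^{-1}z_{t,\theta_t}.$$

Suppose first that the inputs are exact. By (1) and induction, the product up to index $t$ is the task $(\theta_1,\dots,\theta_t,\theta^\circ_{t+1},\dots,\theta^\circ_T)$. So $g^z_\theta=f_\theta$.

On bijections with uniform input, $d$ is invariant under inversion and under multiplication on either side. For general $z$, the distance $d(g^z_\theta,f_\theta)$ is therefore at most the sum of the errors of the factors. Each input is used with probability at most $1/D=2T/m$. Hence (3) holds with $A=2T$ and $\xi=0$.

Apply (6) with $K=2$ and $R=\lceil\log_2L\rceil$, for which $A^{R-1}\le L^{\log_2(2T)}$. For the second statement, use $K=2T$ and $R=\lceil\log_{2T}L\rceil$, for which $A^{R-1}\le L$. In both cases each term of (6) is at most $\varepsilon/2$. ∎

### A.3 Proof of Theorem 3.4

**Lemma A.4.** *For all integers $s,k\ge1$, the libraries with overlap coefficient at most $C$ have a curriculum with*
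$$m=2TDsk,\qquad A=8T,\qquad \eta=T\big(4\ln N/k+2\sqrt{C/s}\big).$$

*Proof.* **Step 1: The tasks.** For each $0\le t\le T$, draw prefixes $a_t^1,\dots,a_t^s$ of length $t$ and suffixes $b_t^1,\dots,b_t^k$ of length $T-t$, all independent and uniform. For every $(t,i,c,j)\in[T]\times[s]\times[D]\times[k]$, put the two tasks
$$a_{t-1}^i\,c\,b_t^j\qquad\text{and}\qquad a_t^i\,b_t^j$$
in $Q$. A uniformly chosen entry is uniform. Call the corresponding inputs $z_{t,i,c,j}$ and $z'_{t,i,c,j}$. Let $e_t$ and $e'_t$ be their distances from the true tasks, averaged over $(i,c,j)$.

**Step 2: The decoder.** Let $\mu$ be the law of $(i,c,x)$, where $i$ and $c$ are uniform, $x\sim P_x$, and the three are independent. For $1\le t<T$, let $\lambda_t$ be a coupling of $(i,c,x)\sim\mu$ with $(i',c',x')\sim\mu$ that minimizes the cost
$$\mathbb E\,\frac1k\sum_{j=1}^k\mathbf 1\big[z_{t,i,c,j}(x)\ne z'_{t,i',c',j}(x')\big].$$

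To compute $g^z_\theta(x)$ for $x$ in the support of $P_x$, set $x_0=x$ and draw $i_0$ uniformly. For $t=1,\dots,T-1$, draw $(i_t,c',x_t)$ from $\lambda_t$, conditioned on its first component being $(i_{t-1},\theta_t,x_{t-1})$. Return $z_{T,i_{T-1},\theta_T,j}(x_{T-1})$ for a uniform $j$. This procedure uses only $z$ and $P_x$.

**Step 3: Error of one transition.** Fix $Q$. Under a coupling at step $t$, consider the hidden states
$$Y=\varphi_{a^i_{t-1}c}(x),\qquad Y'=\varphi_{a_t^{i'}}(x').$$
Let $\tau_t$ be the total variation distance between their laws. Let $\Delta_t(y,y')$ be the fraction of all suffixes $b$ of length $T-t$ with $\psi_b(y)\ne\psi_b(y')$. Let $\hat\Delta_t(y,y')$ be that fraction among $b_t^1,\dots,b_t^k$, and put
$$\zeta_t=\max_{y,y'}\big(\Delta_t(y,y')-2\hat\Delta_t(y,y')\big).$$

The cost of any coupling differs from $\mathbb E\,\hat\Delta_t(Y,Y')$ by at most $e_t+e'_t$, because its marginals are $\mu$. A maximal coupling of $Y$ and $Y'$ lifts to a coupling of the triples with $\Pr[Y\ne Y']=\tau_t$. Comparing $\lambda_t$ with it gives $\mathbb E_{\lambda_t}\hat\Delta_t\le\tau_t+2(e_t+e'_t)$. Therefore
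$$\mathbb E_{\lambda_t}\Delta_t(Y,Y')\le\zeta_t+2\tau_t+4(e_t+e'_t).\tag{7}$$

**Step 4: Summing over steps.** Run the decoder on uniform $\theta$ and $x\sim P_x$. By induction, the pair of triples used at step $t$ has law $\lambda_t$ and is independent of $\theta_{>t}$. Define
$$o_t=\psi_{\theta_{>t}}\big(\varphi_{a_t^{i_t}}(x_t)\big),\qquad 0\le t<T .$$
Then $o_0=f_\theta(x)$. At step $t$ we have $o_{t-1}=\psi_{\theta_{>t}}(Y)$ and $o_t=\psi_{\theta_{>t}}(Y')$, so $\Pr[o_{t-1}\ne o_t]$ is the left side of (7). The returned answer differs from $o_{T-1}$ with probability $e_T$. Thus
$$e(z)\le4\sum_{t=1}^T(e_t+e'_t)+\sum_{t=1}^{T-1}(\zeta_t+2\tau_t).$$
This is (3) with $A=8T$ and with $\xi(Q)$ equal to the last sum.

**Step 5: The mean of $\xi$.** By (2), summed over pairs of states, $\mathbb E\,e^{k\zeta_t/2}\le N^2$. Hence $\mathbb E\,\zeta_t\le4\ln N/k$.

Let $\hat\nu_t=\frac1s\sum_iP_{a_t^i}$ and $\nu_t=\mathbb E\,\hat\nu_t$. Then $\hat\nu_0=\nu_0$. For $1\le t<T$, a variance bound and Cauchy–Schwarz give
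$$\mathbb E\,\mathrm{TV}(\hat\nu_t,\nu_t)\le\frac12\sum_y\sqrt{\mathbb E_aP_a(y)^2/s}\le\frac12\sqrt{C/s}.$$
The law of $Y'$ is $\hat\nu_t$. The law of $Y$ results from applying a uniformly random step-$t$ subtask to $\hat\nu_{t-1}$. This operation sends $\nu_{t-1}$ to $\nu_t$ and does not increase total variation. So $\mathbb E\,\tau_t\le\sqrt{C/s}$. ∎

To prove the theorem, set $R=\lceil\sqrt{\ln L/\ln(8T)}\rceil$ and $K=\lceil\Gamma\rceil$. Then $K\ge2$, $K^R\ge L$, $A^{R-1}\le\Gamma$ and $R\le\Gamma$. Choose
$$k=\lceil128\,\Gamma T\ln N/\varepsilon\rceil,\qquad s=\lceil C(64\,\Gamma T/\varepsilon)^2\rceil,$$
so that $4\Gamma\eta\le\varepsilon/4$. By (6), the error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$. The number of tasks is $2RKTDsk$, which has the stated order. ∎

### A.4 Proof of Remark 3.5

Lemma A.3 uses only that $d$ is a bounded pseudometric. The curriculum of Appendix A.2 uses only that $d$ is invariant on a group. Both therefore apply to invertible matrices with $d(g,h)=\mathbf 1[g\ne h]$.

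The finitely many candidate products induce distinct laws, so maximum likelihood gives $\alpha\to0$ as $n_x\to\infty$. Take $\gamma=800\ln M$, and $n_x$ large enough that $\mathbb E\,\Phi_\gamma(q_R)\le4\ln M$. By Markov's inequality, with probability at least $0.99$,
$$q_R(f_{\tilde\theta})\ge M^{-400}-M^{-800}\ge\tfrac12M^{-400}.$$
At most $2M^{400}$ kernels have this much mass. From at most $S\ge2$ distributions that include the truth, $O(\ln S/\varepsilon^2)$ samples select one within total variation $\varepsilon$ with probability at least $0.99$ (Devroye and Lugosi, 2001). Apply this to the list of those kernels. ∎

## B Proofs in Section 4

### B.1 The Closure of a Random Training Set

Call $H\subseteq\Theta$ *closed* if, at every cut position,
$$ab',\ a'b',\ a'b\in H\quad\Longrightarrow\quad ab\in H .$$
Let $\mathrm{cl}(S)$ be the smallest closed set containing $S$.

**Lemma B.1.** *For every nonempty closed $H$, there are permutations $\pi^H_{t,c}$ of $[M]$ such that $\pi^H_\theta=\pi^H_{1,\theta_1}\cdots\pi^H_{T,\theta_T}$ fixes $1$ if and only if $\theta\in H$.*

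*Proof.* The *residual* of a prefix $a$ is $\{b:ab\in H\}$. Since $H$ is closed, two residuals that intersect are equal.

Build a layered automaton whose states at level $t$ are the nonempty residuals of length-$t$ prefixes, together with some dead states. The letter $c$ sends a residual $U$ to $\{b:cb\in U\}$ when this set is nonempty. Every other pair of a state and a letter leads to its own new dead state.

Each letter acts injectively, because two residuals with the same nonempty image intersect. Every state is reached by a prefix, so each level has at most $M$ states. The words of $H$ are exactly those that reach the unique nonempty residual at level $T$. Number each level within $[M]$, giving this state and the start state the number $1$, and extend the injections to permutations. ∎

**Lemma B.2.** *Let $\theta^0,\dots,\theta^n$ be independent and uniform, with $1\le n\le c_0\sqrt M/\ln^9M$. Then $\Pr[\theta^0\in\mathrm{cl}(\theta^1,\dots,\theta^n)]\le0.01$.*

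*Proof.* **Step 1: Derivations.** Each word in the closure has a *derivation*. This is a ternary tree whose leaves carry indices in $[n]$, and in which a node with value $ab$ has ordered children with values $ab',a'b',a'b$.

Follow the letters upward from the leaves. At a node, the first child supplies $a$ and the third supplies $b$. The two copies of $b'$ are matched, as are the two copies of $a'$. Each value is thus a concatenation of *pieces*, which are intervals inherited from single leaves. Divide each match into intervals on which both sides stay in one piece, and call these intervals *links*. A link joins two leaves whose words agree on it.

Each position of each leaf either reaches the root or belongs to exactly one link. A tree with $k$ leaves has $(k-1)/2$ internal nodes, and each splits at most three pieces. So there are at most $3k$ pieces in the end. A match produces no more links than it consumes pieces. Hence
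$$\#\text{links}+\#\text{root pieces}\le3k,\qquad \text{total link length}=(k-1)T/2 .\tag{8}$$

**Step 2: In a derivation with fewest leaves, no link joins two leaves with the same index.** Regard $\theta$ as the product $(1,\theta_1)\cdots(T,\theta_T)$ in the free group on $[T]\times[D]$. Expanding $ab=(ab')(a'b')^{-1}(a'b)$ writes the root as an alternating product $v_1v_2^{-1}v_3\cdots v_k$ of the leaves. This product has a sequence of free cancellations that cancels exactly the linked letters: reduce the three children, then cancel $b'$ and $a'$.

Conversely, every alternating product of task words that equals a task word yields a derivation with those factors as leaves. To see this for $k\ge3$, consider the maximal cancellation between each pair of adjacent factors. If every interior factor retained a letter, the result would be a reduced word containing an inverse letter, which is impossible. So some interior factor is covered by the cancellations with its two neighbors. These three factors form an instance of the closure rule or its inverse. Replace them by one factor and use induction.

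Now suppose a link joins two occurrences of the same word $v$. They have opposite signs, and everything between two linked letters cancels. That intervening string is a conjugate of the product $X$ of the factors between the two occurrences. Hence $X=1$, and the block $v^{\pm1}Xv^{\mp1}$ can be deleted. The shorter alternating product gives a derivation with fewer leaves, a contradiction.

**Step 3: A small witness.** Suppose $\theta^0$ is in the closure, and take a derivation with fewest leaves.

- If it has at most $\ln M$ leaves, add a leaf with index $0$ and link it to the root pieces.
- Otherwise, pass to a lowest subtree with more than $\ln M$ leaves. It has at most $3\ln M$ leaves.

By (8), in either case we obtain $\kappa\le3\ln M$ leaves and at most $3\kappa$ links. No link joins equal indices, and the total link length $\Lambda$ satisfies
$$\Lambda\ln D\ge\kappa(\ln M-1)/2.\tag{9}$$

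**Step 4: Random words agree little.** Fix an ordered list of $j\le3\ln M$ distinct indices from $\{0,\dots,n\}$. A *recipe* for the $r$-th word consists of $z\ge0$ disjoint intervals, each assigned to an earlier word of the list. The word *obeys* the recipe if it agrees with the assigned word on each interval. If the intervals have total length $h$, this has conditional probability $D^{-h}$.

There are at most $B^z$ recipes with $z$ intervals, where $B=3T^2\ln M$. Let $V_r$ be the sum of $D^h(2B)^{-z}$ over the recipes that the $r$-th word obeys. Given the earlier words, $V_r$ has mean at most $2$. So $\mathbb E\prod_{r\le j}V_r\le2^j$.

Apply Markov's inequality and a union bound over the at most $(n+1)^j$ lists of each length. Except with probability $\sum_{j\ge1}101^{-j}=0.01$, every list satisfies
$$\sum_{r\le j}\ln V_r\le j\ln(202(n+1)).\tag{10}$$

**Step 5: The witness violates (10).** List the distinct indices of the witness in order of multiplicity, $m_1\ge\dots\ge m_j$. Assign each link to the leaf whose index is later in this list. The links assigned to any one leaf form a recipe that its word obeys. Summing over leaves and using (9),
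$$\sum_rm_r\ln V_r\ge\kappa\Big(\frac{\ln M-1}{2}-3\ln(2B)\Big).$$
On the other hand, put $m_{j+1}=0$ and apply (10) to each initial segment of the list:
$$\sum_rm_r\ln V_r=\sum_{i=1}^j(m_i-m_{i+1})\sum_{r\le i}\ln V_r\le\kappa\ln(202(n+1)).$$
Together these give $202(n+1)\ge\sqrt{M/e}\,/(6T^2\ln M)^3$. Since $T\le\log_2M$, this is impossible when $c_0$ is small enough. ∎

### B.2 Proof of Theorem 4.1

Let $\mathbb F=\mathbb F_{101}$ and identify $[D]$ with $\mathbb Z_D$. In each construction, the state has a component $u\in[100\ell]$ that is uniform in the input and never changes. The library depends on independent uniform secrets in $\mathbb F$, separate for each $u$. The class $\Xi$ consists of the subtasks that arise from all choices of secrets.

With probability at least $0.99$, the test input has a value of $u$ that is absent from the prompt. In each part we give an exceptional event, of probability $p$, that depends only on the task indices. Outside this event, and when $u$ is absent, the correct answer is uniform on $101$ values given the learner's information. Its accuracy is then at most $p+0.02$. Averaging over the secrets gives a fixed library with this bound.

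**(a)** A state is $(u,r,y)$, with $r\in\mathbb Z_D^i$ and a table $y:\mathbb Z_D^j\to\mathbb F$. In the input, $r=0$ and $y$ is uniform. The steps act as follows.

1. Step $t\le i$ adds $\theta_t$ to $r_t$.
2. Step $i+1$ adds a secret table $\sigma_{u,r,\theta_{i+1}}$ to $y$.
3. The next $j$ steps translate the table along its $j$ axes by their letters, which form a vector $v$.
4. Step $T$ erases every table entry except the one at $0$. Any other steps do nothing.

Given any prefix of length less than $T$, the register $r$ is fixed and $(u,y)$ is uniform. Taking $\pi_t$ uniform bounds the overlap coefficient by $C$. Also $N=100\ell\,C\,101^J$ and $|\Xi|\le DT\cdot101^{100\ell CJ}$.

The answer consists of $u$, $r$ and $y(v)+\sigma_{u,r,\theta_{i+1}}(v)$. For each $u$, a task therefore involves exactly one of $DCJ$ independent secrets, selected by its first $i+j+1$ letters. The exceptional event is that a training task shares these letters with the test task. So $p\le n_\theta/(DCJ)\le1/2$.

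**(b)** A state is $(u,y)$ with $y\in\mathbb F$, and subtask $(t,c)$ adds the secret $\sigma_u(t,c)$ to $y$. Then $|\Xi|=101^{100\ell}$. Task $\theta$ adds $\langle\sigma_u,\mathbf 1_\theta\rangle$, where $\mathbf 1_\theta\in\mathbb F^{T\times D}$ indicates its letters. The exceptional event is that $\mathbf 1_{\tilde\theta}$ lies in the span of the training indicators.

Let $U$ be the set of words whose indicators lie in this span. Let $\beta_t$ be the largest number of letters that follow a single prefix of length $t-1$ in $U$. Then $|U|\le\prod_t\beta_t$.

Differences of words sharing such a prefix give $\beta_t-1$ vectors in the span. They vanish before block $t$ and are independent in block $t$. Hence $\sum_t(\beta_t-1)\le n_\theta$, and AM–GM gives
$$p\le\Big(\frac{1+n_\theta/T}{D}\Big)^T\le(3/4)^T\le9/16 .$$

**(c)** Let $\mathcal H$ be the family of closures of $n$-tuples of words, so that $|\mathcal H|\le M^n$. A state is $(u,v,(y_H)_{H\in\mathcal H})$, with $v\in\mathbb Z_D$ and $y_H\in\mathbb F^M$. The input is uniform.

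Subtask $(t,c)$ adds $c$ to $v$ and permutes the coordinates of each $y_H$ by the permutation $\pi^H_{t,c}$ of Lemma B.1. In addition, step $1$ begins by adding a secret $\sigma_{u,H}$ to coordinate $1$ of each $y_H$. Step $T$ ends by subtracting the same secret from coordinate $1$. All subtasks are bijections, and
$$\ln|\Xi|\le\ln(DT)+100\ell M^n\ln101\le500\ell M^n .$$

Writing $\mathbf e_i$ for the standard basis of $\mathbb F^M$, block $H$ of the answer to task $\theta$ is the permuted input block plus
$$\sigma_{u,H}\big(\mathbf e_{\pi^H_\theta(1)}-\mathbf e_1\big).$$
This vanishes if $\theta\in H$. Otherwise it is an injective function of $\sigma_{u,H}$.

Let $H^*$ be the closure of the training tasks, and reveal all secrets of the other blocks to the learner. No training answer depends on any $\sigma_{u,H^*}$. The exceptional event is $\tilde\theta\in H^*$, and Lemma B.2 gives $p\le0.01$.

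Finally, the register $v$ makes distinct subtasks at the same step disagree on every input. Every intermediate state is uniform, so a subtask also disagrees with any other member of $\Xi$ with positive probability. These are the identifiability conditions mentioned in Section 4. ∎

### B.3 Proof of Theorem 4.2

As $n_x\to\infty$, the learner obtains the full table of each training task. Put $V=D^{\lfloor T/2\rfloor}$, $W=M/V$ and $E=\lceil c_1V\ln M\rceil$, for a large constant $c_1$. Choose an even $n=n_\theta=O(\sqrt M\ln M)$ with $n\ge8E$ and $n^2\ge16EW$.

**Step 1: Pairs with a common suffix.** Reveal the last $\lceil T/2\rceil$ letters of the tasks one task at a time. Pair each task with an unpaired earlier task that has the same suffix, if there is one.

After $n/2$ tasks, as long as fewer than $E$ pairs exist, at least $n/4$ distinct suffixes hold an unpaired task. Each later task then completes a pair with conditional probability at least $\min\{1,n/(4W)\}$. Since $\frac n2\min\{1,n/(4W)\}\ge2E$, a Chernoff bound gives $E$ pairs except with probability $e^{-E/4}$.

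**Step 2: Short paths between prefixes.** The prefixes of the first $E$ pairs form independent uniform edges on $V$ vertices. Suppose a set of $s\le V/2$ vertices has fewer than $s/2$ outside neighbors. There are at most $V^{2s}$ choices for the set and these neighbors, and no edge joins the set to the remaining vertices, which number at least $V/4$. The probability that such a set exists is at most
$$\sum_{s\ge1}V^{2s}e^{-sE/(4V)}\le\sum_{s\ge1}M^{(1-c_1/4)s}.$$
Otherwise, balls grow by a factor $3/2$ until they contain more than half the vertices. The diameter is then $O(\ln M)$.

**Step 3: Reconstruction.** A pair $ab,a'b$ gives $f_{ab}f_{a'b}^{-1}=\varphi_a\varphi_{a'}^{-1}$. Multiplying along paths expresses every $\varphi_a\varphi_{a'}^{-1}$ with $|a|=|a'|=\lfloor T/2\rfloor$ as a product of $O(\ln M)$ training tasks and their inverses. By symmetry, the same holds for every $\psi_{b'}^{-1}\psi_b$ with $|b|=|b'|=\lfloor T/2\rfloor$.

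Write any task as $acb$, where $c$ is the middle letter if $T$ is odd and is empty otherwise. For odd $T$, every middle letter occurs in training except with probability $De^{-n/D}$, and $n\ge4\sqrt{c_1}\,D^{3/2}$. For a training task $a'cb'$,
$$f_{acb}=(\varphi_a\varphi_{a'}^{-1})\,f_{a'cb'}\,(\psi_{b'}^{-1}\psi_b).$$

For large $c_1$, all these failure probabilities sum to at most $0.01$. Outside them, every task is a product of $O(\ln M)$ training tasks and their inverses. The learner lists all such products, of which there are $\exp(O(\ln^2M))$. Lemma A.1 with the uniform prior on this list and $\ell=O(\ln^2M)$ adds error at most $0.01$. ∎
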